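\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\H}{{\sf H}}
\renewcommand{\S}{{\sf S}}
\newcommand{\N}{{\sf N}}
\newcommand{\cN}{{\sf \overline{N}}}
\newcommand{\K}{{\sf K}}
\newcommand{\G}{{\sf G}}
\newcommand{\D}{{\sf D}}
\newcommand{\ts}[1]{[\![#1]\!]}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Search}{\mathrm{Search}}
\newcommand{\Less}{\mathrm{Less}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\nxt}{\mathrm{next}}

\title{Putting on a Happy Face:\\ The Cost of Defining Sadness through Happiness}
\author{Claude}
\date{Autonomous unpublished manuscript}

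\begin{document}
\maketitle

\begin{abstract}
In Azimipour and Naumov's logic of emotions, sadness is not definable through happiness. It becomes definable if no agent has a preference between worlds that she cannot distinguish, in particular under perfect information. This article shows that, on such models, a superpolynomial lower bound takes the place of undefinability. With an unlimited supply of propositional variables, removing sadness from a formula of tree size $n$ takes, in the worst case, size $n^{\Theta(\log n/\log\log n)}$ for one agent and $n^{\Theta(\log n)}$ for two or more agents.
\end{abstract}

\section{Introduction}

To be sad about a fact is, roughly, to know that it holds and to wish that it did not. Ortony, Clore, and Collins treat joy and distress as opposite reactions to events~\cite{occ}. Adam, Herzig, and Longin express these reactions in modal logic through belief and desire~\cite{ahl}. Lorini and Schwarzentruber formalize their counterfactual relatives~\cite{ls}. Azimipour and Naumov take happiness $\H_a$ and sadness $\S_a$ as primitive modalities, alongside knowledge $\K_a$ and the universal modality $\N$. They axiomatize this language and prove that neither emotion can be defined through the other~\cite{an}.

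This article asks how far their undefinability theorem can be improved. Its proof uses an agent who strictly prefers one world to another that she cannot tell apart from it. We call a model \emph{transparent} if this never happens. All perfect information models are transparent, and so are two of the three scenarios in~\cite{an}, the Battle of Cuisines and the lottery. The theorem does not extend to transparent models, because they validate
\begin{equation}\label{definition of S}
\S_a\phi\leftrightarrow(\phi\wedge\neg\N\neg\H_a\neg\phi).
\end{equation}
However, the right-hand side mentions $\phi$ twice. On nested emotions, such as being sad that somebody else is sad, repeated use of~(\ref{definition of S}) has exponential cost. One might expect the best translation to be either exponential or polynomial.

We prove that it is neither, and that it depends on the number of agents. Let size mean the number of nodes in the syntax tree, and let the supply of variables be infinite. Over transparent models, the worst-case size of a shortest sadness-free equivalent of a formula of size $n$ is
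$$
n^{\Theta(\log n/\log\log n)}\ \mbox{ for one agent},\qquad
n^{\Theta(\log n)}\ \mbox{ for two or more agents}.
$$
The lower bounds use no complexity assumptions and already hold on finite perfect information models. We also obtain a result about \emph{all} models of~\cite{an}: with two or more agents, unfolding emotions into knowledge and desire takes size $n^{\Theta(\log n)}$.

The cost of removing a definable modal operator has been studied before. Exponential lower bounds were proved by Lutz for public announcements~\cite{lutz}, by French, van der Hoek, Iliev, and Kooi for ``everybody knows''~\cite{fhik}, and by van Ditmarsch, Fan, van der Hoek, and Iliev for contingency~\cite{dfhi}. The closest work is that of Berkholz, Kuske, and Schwarz on the biconditional, whose definition also repeats its arguments. They show that its removal has exponential cost on reflexive frames and polynomial cost in single-agent S5~\cite{bks}. Pfau treats further classes of frames~\cite{pfau}. We are not aware of earlier succinctness bounds for happiness and sadness.

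Several of our ideas have precedents. The lower bound counts pairs of neighboring models that a formula separates, in the spirit of Khrapchenko's method~\cite{khr}. Uezato and Nakamura also count local changes to a structure, and obtain bounds even for circuits~\cite{un}. Our count has to depend on the tree shape of a formula, since~(\ref{definition of S}) gives a linear translation when subformulae can be shared. The recursive construction of our hard formulae resembles Carstensen's construction for parametric shortest paths~\cite{car}. The upper bounds start from Spira's way of splitting a formula~\cite{spira}.

Section~\ref{syntax section} fixes the definitions, and Section~\ref{menu section} presents the example behind the lower bounds. These bounds are proved in Section~\ref{lower section}. Sections~\ref{upper section} and~\ref{single section} give the upper bounds. Section~\ref{duality section} states the main theorem for both emotions, and Section~\ref{desire section} treats knowledge and desire.

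\section{Syntax and Semantics}\label{syntax section}

Fix a nonempty countable set $\mathcal{A}$ of agents and a countably infinite set of propositional variables. Logarithms are binary.

\begin{definition}
A model is a tuple $(W,\{\sim_a\}_{a\in\mathcal A},\{\prec_a\}_{a\in\mathcal A},\pi)$, where $W$ is a nonempty set of worlds, each $\sim_a$ is an equivalence relation on $W$, each $\prec_a$ is a strict partial order on $W$, and $\pi(p)\subseteq W$ for each variable $p$. The model has perfect information if each $\sim_a$ is equality. It is transparent if $u\sim_a v$ and $u\prec_a v$ never hold together.
\end{definition}

These are the epistemic models with preferences of~\cite{an}. The language $\Phi$ is given by
$$
\phi:=p\mid\bot\mid\top\mid\neg\phi\mid\phi\to\phi\mid\N\phi\mid\K_a\phi\mid\H_a\phi\mid\S_a\phi .
$$
Its fragments without $\S$ and without $\H$ are $\Phi^{-\S}$ and $\Phi^{-\H}$. The size $|\phi|$ is the number of nodes in the syntax tree of $\phi$. The constants are not primitive in~\cite{an}, but spelling them out increases size at most fourfold. Connectives $\wedge$ and $\vee$ are the usual abbreviations, which use each argument once, and $\cN$ stands for $\neg\N\neg$.

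\begin{definition}
A set $X\subseteq W$ is an upper cut of agent $a$ if $\varnothing\ne X\ne W$ and $u\prec_a v$ for all $u\notin X$ and $v\in X$. A lower cut is the complement of an upper cut.
\end{definition}

We write $\ts\phi$ for the \emph{truth set} $\{w\in W\mid w\Vdash\phi\}$. The next definition restates Definition~2 of~\cite{an} in terms of cuts.

\begin{definition}\label{sat}
Variables are interpreted by $\pi$, constants and Boolean connectives are classical, and
\begin{enumerate}
\item $w\Vdash\N\phi$ if $\ts\phi=W$,
\item $w\Vdash\K_a\phi$ if $\ts\phi$ contains the $\sim_a$-class of $w$,
\item $w\Vdash\H_a\phi$ if $w\Vdash\K_a\phi$ and $\ts\phi$ is an upper cut of $a$,
\item $w\Vdash\S_a\phi$ if $w\Vdash\K_a\phi$ and $\ts\phi$ is a lower cut of $a$.
\end{enumerate}
\end{definition}

Two formulae are \emph{equivalent} over a class of models if they have the same truth set in each model of the class. The first item of the next lemma is the semantic content of the Coherence of Potential Emotions axioms of~\cite{an}.

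\begin{lemma}\label{cut lemma}
In a transparent model, for each agent $a$,
\begin{enumerate}
\item the upper cuts of $a$ form a chain under inclusion,
\item each upper or lower cut of $a$ is a union of $\sim_a$-classes,
\item $\ts{\H_a\phi}$ is $\ts\phi$ if this set is an upper cut of $a$, and is empty otherwise,
\item $\ts{\S_a\phi}$ is $\ts\phi$ if this set is a lower cut of $a$, and is empty otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
If $X,Y$ are upper cuts, $u\in X\setminus Y$, and $v\in Y\setminus X$, then $u\prec_a v\prec_a u$, which is impossible. Worlds on opposite sides of a cut are related by $\prec_a$, so by transparency they are not related by $\sim_a$. Items 3 and 4 follow from item 2 and Definition~\ref{sat}.
\end{proof}

Items 3 and 4 prove~(\ref{definition of S}). We will also need to compare numbers. At each world, a list $\vec\xi=\xi_1,\dots,\xi_h$ of formulae spells a number in binary, least significant bit first.

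\begin{lemma}\label{less lemma}
For lists $\vec\xi,\vec\eta$ of length $h$, there is a Boolean combination $\Less(\vec\xi,\vec\eta)$ that is true exactly where $\vec\xi$ spells a smaller number than $\vec\eta$. It consists of two copies of each $\xi_i$ and $\eta_i$ and of $O(h)$ other nodes.
\end{lemma}
\begin{proof}
Let $\lambda_0=\bot$ and $\lambda_i=(\neg\xi_i\wedge\eta_i)\vee((\neg\xi_i\vee\eta_i)\wedge\lambda_{i-1})$. By induction, $\lambda_i$ compares the $i$ lowest bits. Take $\lambda_h$.
\end{proof}

\section{Menu Scenario}\label{menu section}

Think of the worlds as dishes that a diner $c$ might be served, and suppose that a waiter crosses dishes off the menu one at a time. As long as the crossed-out dishes are her favorites, the remaining ones form a lower cut. She is then sad about being served one of the remaining dishes. We want to find the first step at which the remaining dishes do not form a lower cut.

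Nested sadness can do this while mentioning the initial menu $\alpha$ only once. Let $R_i$ be the set crossed out at step $i$, and let $Z_i$ be a set that will serve as a record of this step. Suppose that each of these sets $X$ is the truth set of a variable $p_X$. Define
$$
\theta_0=\alpha,\qquad \theta_i=\S_c(\theta_{i-1}\wedge\neg p_{R_i})\vee p_{Z_i}\quad(1\le i\le m).
$$
We denote $\theta_m$ by $\Search_c(\alpha;(R_i)_i;(Z_i)_i)$. Its size is $|\alpha|+O(m)$.

\begin{lemma}\label{search lemma}
In a transparent model, suppose that
\begin{enumerate}
\item $\ts\alpha\supseteq Z_1\supseteq\dots\supseteq Z_m$, and each $Z_i$ is empty or a lower cut of $c$,
\item $Z_1$ is disjoint from $R_1,\dots,R_m$,
\item $j\in\{1,\dots,m\}$ is the least index for which $X_j=\ts\alpha\setminus(R_1\cup\dots\cup R_j)$ is not a lower cut of $c$.
\end{enumerate}
Then $\ts{\theta_m}=Z_j$.
\end{lemma}
\begin{proof}
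We use item 4 of Lemma~\ref{cut lemma} and induction on $i$. For $1\le i<j$, we have $\ts{\theta_i}=X_i\cup Z_i=X_i$. Next, $\ts{\theta_j}=\varnothing\cup Z_j$. For $i>j$, the argument of $\S_c$ has truth set $Z_j\setminus R_i=Z_j$, which $\S_c$ leaves unchanged. Thus, $\ts{\theta_i}=Z_j\cup Z_i=Z_j$.
\end{proof}

\section{Succinctness of Sadness}\label{lower section}

We build a family of models that differ only in the preferences of one agent. Across this family, a short formula with sadness can take superpolynomially many truth sets. A formula without sadness can take only quadratically many.

\subsection{A Family of Models}

Fix positive integers $q$ and $m$. Order the set $U=\{1,\dots,q\}\times\{1,\dots,m\}$ lexicographically. For $P,A\subseteq U$, write $P\sqsubseteq A$ if $P$ is an initial segment of $A$, possibly empty or equal to $A$.

The set $W$ consists of two worlds $x^1,x^2$ for each $x\in U$, two worlds $t_i^1,t_i^2$ for each $i\in\{1,\dots,m\}$, and one more world $z$. For $P\subseteq U$, $\iota\in\{1,2\}$, and $1\le j\le m+1$, let
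$$
\widehat P=\{x^1,x^2\mid x\in P\},\qquad U^\iota=\{x^\iota\mid x\in U\},\qquad T_j=\{t^1_i,t^2_i\mid j\le i\le m\}.
$$
For each $X\subseteq W$, reserve a variable $p_X$ with $\pi(p_X)=X$. All other variables are false everywhere.

We specify a preference relation by listing its levels from best to worst. Worlds in the same level are incomparable.

\begin{definition}
For $A=\{x_1<\dots<x_r\}\subseteq U$, the perfect information model $M_A$ has worlds $W$ and valuation $\pi$. A distinguished agent $a$ has levels
$$
\{x_1^1,x_1^2\},\ \dots,\ \{x_r^1,x_r^2\},\quad \widehat{U\setminus A}\cup\{z\},\quad \{t_1^1,t_1^2\},\ \dots,\ \{t_m^1,t_m^2\}.
$$
Every other agent, if there is one, has levels $\{t_1^1,t_1^2\},\dots,\{t_m^1,t_m^2\}$, then the singletons $\{x^1\}$ in increasing order of $x\in U$, then the singletons $\{x^2\}$ in the same order, and finally $\{z\}$.
\end{definition}

For nonempty $A$, let $A^-$ be $A$ without its greatest element. The next lemma is read off the lists of levels.

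\begin{lemma}\label{list of cuts}
~
\begin{enumerate}
\item The upper cuts of $a$ in $M_A$ are the sets $\widehat P$ with $\varnothing\ne P\sqsubseteq A$ and the sets $W\setminus T_j$ with $j\le m$. The latter contain $U^1\cup\{z\}$.
\item The upper cuts of $a$ in $M_{A^-}$ are those in $M_A$ other than $\widehat A$.
\item The upper cuts of an agent $b\ne a$ do not depend on $A$. Each of them contains $U^1$ or is disjoint from $U^2\cup\{z\}$. \qed
\end{enumerate}
\end{lemma}

\subsection{Truth Sets of Formulae with Sadness}

For $\sigma\in\{1,\dots,m\}^q$ and $0\le d\le q$, let $A_d(\sigma)=\{(e,i)\in U\mid e\le d,\ i<\sigma_e\}$. Write $A(\sigma)$ for $A_q(\sigma)$. The $m^q$ sets $A(\sigma)$ are distinct.

\begin{lemma}\label{hard formula lemma}
In each of the following cases, there is a formula whose truth set in $M_{A(\sigma)}$ is $\widehat{A(\sigma)}$ for every $\sigma$.
\begin{enumerate}
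\item If there is an agent $b\neq a$, the formula can be chosen of size $O(m3^q)$, with $\S_a$ and $\S_b$ as its only modalities.
\item If $m=2^h$ with $h\ge 1$, the formula can be chosen of size $O(m(4h+1)^q)$, with $\S_a$ and $\N$ as its only modalities.
\end{enumerate}
\end{lemma}
\begin{proof}
All truth sets are taken in $M_{A(\sigma)}$. We construct formulae $\alpha_d$, independent of $\sigma$, such that $\ts{\alpha_d}=\widehat{A_d(\sigma)}$. The required formula is $\alpha_q$.

Let $\alpha_0=\bot$. Given $\alpha_{d-1}$, put $R_i=\{(d,i)^1,(d,i)^2\}$ and
$$
\beta=\Search_a(\neg\alpha_{d-1};(R_i)_i;(T_i)_i),\qquad
\beta^+=\Search_a(\neg\alpha_{d-1};(R_i)_i;(T_{i+1})_i).
$$
The first two conditions of Lemma~\ref{search lemma} hold for both formulae. The set $A_{d-1}(\sigma)\cup\{(d,1),\dots,(d,j)\}$ is an initial segment of $A(\sigma)$ exactly when $j<\sigma_d$. Thus, by Lemma~\ref{list of cuts}, the third condition holds with $j=\sigma_d$. Hence,
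\begin{equation}\label{beta values}
\ts\beta=T_{\sigma_d},\qquad\ts{\beta^+}=T_{\sigma_d+1}.
\end{equation}
It remains to copy the number $\sigma_d$ into the blocks $B^\iota=\{(d,i)^\iota\mid 1\le i\le m\}$.

\medskip\noindent\emph{Part 1.} Let $Z_i^\iota$ consist of $(d,i)^\iota$ and all worlds that $b$ ranks below it. Define
$$
\gamma^\iota=\Search_b(\beta\vee\neg p_{T_1};(\{t_i^1\})_i;(Z^\iota_i)_i).
$$
By~(\ref{beta values}), this search starts from the set $W\setminus\{t^1_i,t^2_i\mid i<\sigma_d\}$. The sets $Z_i^\iota$ are decreasing lower cuts of $b$ disjoint from $T_1$, so the first two conditions of Lemma~\ref{search lemma} hold. A step $j<\sigma_d$ removes nothing and leaves a lower cut of $b$. Step $j=\sigma_d$ removes $t_j^1$ but leaves $t_j^2$, so its result is not a cut. Therefore, $\ts{\gamma^\iota}=Z^\iota_{\sigma_d}$.

Since $B^\iota\setminus Z^\iota_{\sigma_d}=\{(d,i)^\iota\mid i<\sigma_d\}$, we can take
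$$
\alpha_d=\alpha_{d-1}\vee(p_{B^1}\wedge\neg\gamma^1)\vee(p_{B^2}\wedge\neg\gamma^2).
$$
Then $|\alpha_d|\le3|\alpha_{d-1}|+O(m)$, which gives the stated bound.

\medskip\noindent\emph{Part 2.} We copy $\sigma_d-1$ one bit at a time. For $1\le\ell\le h$, let $Y_\ell$ consist of the worlds $t_i^\iota$ and $(d,i)^\iota$ such that $\iota\in\{1,2\}$ and bit $\ell$ of $i-1$ is one. Put
$$
\xi_\ell=p_{Y_\ell},\qquad \eta_\ell=\cN(\beta\wedge\neg\beta^+\wedge p_{Y_\ell}).
$$
The list $\vec\xi$ spells $i-1$ at $(d,i)^\iota$. By~(\ref{beta values}), the list $\vec\eta$ spells $\sigma_d-1$ everywhere. Thus, we can take
$$
\alpha_d=\alpha_{d-1}\vee(p_{B^1\cup B^2}\wedge\Less(\vec\xi,\vec\eta)).
$$
By Lemma~\ref{less lemma}, $|\alpha_d|\le(4h+1)|\alpha_{d-1}|+O(hm)$, which gives the stated bound.
\end{proof}

\subsection{Truth Sets of Formulae without Sadness}

The subsets of $U$ form a tree in which $A^-$ is the parent of $A$. For a function $F$ on this tree, define its set of \emph{jumps} by
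$$
\Delta(F)=\{A\subseteq U\mid A\neq\varnothing,\ F(A)\ne F(A^-)\}.
$$

\begin{lemma}\label{jump lemma}
Let a family of subsets of $U$ include $\Delta(F)\cup\{\varnothing\}$. If $P$ is the longest initial segment of $A$ in this family, then $F(A)=F(P)$. In particular, $F$ takes at most $|\Delta(F)|+1$ values.
\end{lemma}
\begin{proof}
No step on the way from $A$ to its ancestor $P$ changes the value of $F$.
\end{proof}

We will track jumps with two kinds of tokens on the tree, frozen and live. Modality $\H_a$ can create a jump only under a live token. A live token may move to a descendant and create another jump there, but then its previous jump disappears. The next definition is the invariant that makes this precise.

\begin{definition}
A certificate for a function $V:2^U\to2^W$ is a pair $(\cF,\cL)$ of families of subsets of $U$ with the following properties.
\begin{itemize}
\item[\rm(C1)] For each $A\subseteq U$ with $U^1\not\subseteq V(A)$, we have $z\notin V(A)$, and there is $P\in\cL\cup\{\varnothing\}$ such that $\{x\in U\mid x^2\in V(A)\}\subseteq P\sqsubseteq A$.
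\item[\rm(C2)] If $A\in\Delta(V)\setminus\cF$, then $A\in\cL$ and $V(A)\cup V(A^-)\subseteq\widehat A$.
\end{itemize}
The weight of the certificate is $|\cF|+|\cL|$.
\end{definition}

By (C2), the weight is at least $|\Delta(V)|$. The function with constant value $\varnothing$ has a certificate of weight zero.

Call a map $f:2^W\to2^W$ \emph{pointwise} if, for each world $w$, whether $w\in f(X)$ depends only on whether $w\in X$. In each model, we view a modality as an operation on truth sets.

\begin{lemma}\label{certificate lemma}
Let $V$ have a certificate of weight $\omega$. Let $f_A$ be a pointwise map for each $A\subseteq U$, and let $\cE$ be the set of jumps of the function $A\mapsto f_A$. Let $\Box$ be $\N$ or $\H_c$ for some agent $c$, and let $V'(A)$ be the result of applying $\Box$ to $f_A(V(A))$ in $M_A$. Then $V'$ has a certificate of weight at most $\omega+3|\cE|+2$.
\end{lemma}
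\begin{proof}
Let $(\cF,\cL)$ be the given certificate. Suppose first that $\Box\ne\H_a$. Then the operation $\Box$ does not depend on $A$, so $\Delta(V')\subseteq\Delta(V)\cup\cE$. By Lemmas~\ref{cut lemma} and~\ref{list of cuts}, each value of $\Box$ contains $U^1$ or is disjoint from $U^2\cup\{z\}$. Thus, $(\cF\cup\cL\cup\cE,\varnothing)$ is a certificate for $V'$.

Now let $\Box=\H_a$. Put $\cL_0=\cL\cup\cE\cup\{\varnothing\}$. Call $P\in\cL_0$ \emph{blocked} if $z\in f_P(\varnothing)$. Define
\begin{align*}
P^+&=P\cup\{x\in U\mid x\mbox{ exceeds all elements of }P\mbox{ and }x^2\in f_P(\varnothing)\},\\
P^*&=\{x\in U\mid x^1\in f_P(W)\},\\
\cF'&=\cF\cup\cE\cup\{P\in\cL_0\mid P\mbox{ is blocked}\},\\
\cL'&=\{P^+\mid P\in\cL_0\mbox{ is not blocked}\}\cup\{P^*\mid P\in\cE\cup\{\varnothing\}\}.
\end{align*}
Then $|\cF'|+|\cL'|\le|\cF|+|\cE|+|\cL_0|+|\cE|+1\le\omega+3|\cE|+2$. We show that $(\cF',\cL')$ is a certificate for $V'$.

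\begin{claim}\label{token claim}
If $V'(A)=\widehat Q$ and $\varnothing\ne Q\sqsubseteq A$, then $Q\subseteq P'\sqsubseteq A$ for some $P'\in\cL'$.
\end{claim}
\begin{proof}[Proof of Claim]
By Lemma~\ref{cut lemma}, $f_A(V(A))=\widehat Q$.

Suppose that $U^1\subseteq V(A)$. Let $P$ be the longest initial segment of $A$ in $\cE\cup\{\varnothing\}$. Then $f_A=f_P$ by Lemma~\ref{jump lemma}. As this map is pointwise, the sets $\widehat Q$ and $f_P(W)$ agree on $U^1$. Hence, $Q=P^*\in\cL'$.

Otherwise, let $P$ be the longest initial segment of $A$ in $\cL_0$. Again $f_A=f_P$. By (C1), the set $V(A)$ contains neither $z$ nor any world $x^2$ with $x\in U\setminus P$. Thus, $\widehat Q$ and $f_P(\varnothing)$ agree on all these worlds. Agreement on $z$ shows that $P$ is not blocked. Agreement on the other worlds shows that $P^+$ is the longer of the two initial segments $P$ and $Q$ of $A$. Take $P'=P^+$.
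\end{proof}

\noindent\emph{Condition} (C1). By Lemma~\ref{list of cuts}, the set $V'(A)$ is empty, contains $U^1$, or has the form considered in Claim~\ref{token claim}. The condition holds in all three cases.

\medskip\noindent\emph{Condition} (C2). Let $A\in\Delta(V')\setminus\cF'$. Since $A\notin\cE$, we have $f_A=f_{A^-}$. Thus, the arguments of $\H_a$ in $M_A$ and in $M_{A^-}$ are, respectively,
$$
X=f_A(V(A))\qquad\mbox{and}\qquad Y=f_A(V(A^-)).
$$

\noindent\emph{Case I:} $V(A)=V(A^-)$. Then $X=Y$. As $V'(A)\ne V'(A^-)$, this set is an upper cut of $a$ in exactly one of the two models. By Lemma~\ref{list of cuts}, it follows that $V'(A)=\widehat A$ and $V'(A^-)=\varnothing$. Claim~\ref{token claim} with $Q=A$ gives $A\in\cL'$.

\medskip\noindent\emph{Case II:} $V(A)\ne V(A^-)$. Since $A\notin\cF$, condition (C2) for $V$ gives $A\in\cL$ and $V(A)\cup V(A^-)\subseteq\widehat A$. Hence, both $X$ and $Y$ agree with $f_A(\varnothing)$ outside $\widehat A$. Since $A\notin\cF'$, the set $A$ is not blocked, so $z\notin X\cup Y$. In both models, every upper cut of $a$ that omits $z$ is a subset of $\widehat A$. Therefore, $V'(A)\cup V'(A^-)\subseteq\widehat A$.

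If $A^+\neq A$, then $f_A(\varnothing)$ contains a world outside $\widehat A$, and so do $X$ and $Y$. Then neither $X$ nor $Y$ is an upper cut of $a$ in its model. This gives $V'(A)=V'(A^-)=\varnothing$, contrary to $A\in\Delta(V')$. Thus, $A=A^+\in\cL'$.
\end{proof}

\begin{lemma}\label{quadratic lemma}
A formula $\psi\in\Phi^{-\S}$ has at most $|\psi|^2$ different truth sets in the models $M_A$, $A\subseteq U$.
\end{lemma}
\begin{proof}
Let $\Delta(\psi)$ be the set of jumps of the function that sends $A$ to the truth set of $\psi$ in $M_A$. By Lemma~\ref{jump lemma}, it is enough to prove $|\Delta(\psi)|\le|\psi|^2-1$. We use induction on $|\psi|$.

Walk from the root of $\psi$ to a leaf, entering a largest argument at each implication. Call the arguments not entered \emph{side formulae}, and list them as $\beta_1,\dots,\beta_r$. Let $\ell$ be the number of modalities $\N$ and $\H_c$ on the path. They divide the path into $\ell+1$ stretches.

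In $M_A$, each $\K_c$ is the identity operation. Hence, each stretch acts as a pointwise map $f_A$. We regard the stretch containing the leaf as a constant map applied to $\varnothing$. The map $f_A$ depends on $A$ only through the truth sets of the side formulae of its stretch. Thus, each jump of $A\mapsto f_A$ is a jump of one of these formulae.

Start with the certificate of weight zero and apply Lemma~\ref{certificate lemma} to the $\ell$ modalities, from the leaf upward. The last stretch can add only jumps of its own side formulae. Together with the induction hypothesis, this yields
$$
|\Delta(\psi)|\le2\ell+3\sum_i|\Delta(\beta_i)|\le2\ell+3\sum_i|\beta_i|^2.
$$
Now follow the square of the size of the current subformula from the leaf, where it is $1$, to the root. A unary operator increases it by at least $3$. An implication that attaches $\beta_i$ to a formula of size $s\ge|\beta_i|$ increases it by at least $2s|\beta_i|+|\beta_i|^2\ge3|\beta_i|^2$. Therefore, $2\ell+3\sum_i|\beta_i|^2\le|\psi|^2-1$.
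\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{lower theorem}
For each sufficiently large $n$, there is a formula in $\Phi^{-\H}$ of size at most $n$ all of whose equivalents in $\Phi^{-\S}$ over finite perfect information models have size
\begin{enumerate}
\item $n^{\Omega(\log n)}$, if there are at least two agents,
\item $n^{\Omega(\log n/\log\log n)}$, if there is one agent.
\end{enumerate}
\end{theorem}
\begin{proof}
The formulae of Lemma~\ref{hard formula lemma} have $m^q$ different truth sets in the models $M_{A(\sigma)}$. By Lemma~\ref{quadratic lemma}, their equivalents in $\Phi^{-\S}$ have size at least $m^{q/2}$.

For item 1, take $m=3^q$. The formula has size $O(9^q)$, so we can choose $q=\Theta(\log n)$. The lower bound is $3^{q^2/2}$.

For item 2, take $m=2^h$ and $q=\lfloor h/\log h\rfloor$. The formula has size $2^{O(h)}$, so we can choose $h=\Theta(\log n)$. The lower bound is $2^{hq/2}$.
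\end{proof}

\section{Elimination of Sadness}\label{upper section}

In this section and the next, all models are transparent. A \emph{translation} of a formula is a formula of $\Phi^{-\S}$ equivalent to it over these models.

It is convenient to use $\G_a=\neg\S_a\neg$ as a primitive in place of $\S_a$. Rewriting $\S_a$ as $\neg\G_a\neg$ at most triples the size. A \emph{gate} is an occurrence of $\N$, $\H_a$, or $\G_a$. Each gate has a test and a default:
$$
\begin{array}{c|ccc}
\mbox{formula}&\N\phi&\H_a\phi&\G_a\phi\\\hline
\mbox{test}&\N\phi&\cN\H_a\phi&\cN\H_a\phi\\
\mbox{default}&\bot&\bot&\top
\end{array}
$$
A test is true everywhere in a model or false everywhere. By Lemma~\ref{cut lemma}, a gate returns the truth set of its argument if its test is true, and that of its default otherwise. Thus, if $e$ is the test and $\kappa$ is the default, then
\begin{equation}\label{gate equation}
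\Box\phi\quad\mbox{is equivalent to}\quad(e\wedge\phi)\vee(\neg e\wedge\kappa).
\end{equation}

Fix $n\ge4$. For real $g\ge0$, let $\tr(g)$ be the least integer $s\ge n$ such that each formula of size at most $n$ with at most $g$ gates has a translation of size at most $s$. It exists by~(\ref{gate equation}), and $\tr(g)=n$ for $g<1$.

A \emph{context} is a formula with holes, each occurring once. Let $C$ be a context with one hole, and consider the path from the root to the hole. The subformulae hanging off this path are the \emph{side formulae} of $C$. Deleting the gate symbols on the path gives the context $C^\circ$. A \emph{restart} of $C$ is obtained by choosing a gate on the path and replacing the whole subformula that begins with it by its default. A restart has no hole.

\begin{lemma}\label{context lemma}
Let $C$ be a context with one hole, size at most $n$, and at most $g$ gates.
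\begin{enumerate}
\item In each model and for each $\alpha$, the set $\ts{C[\alpha]}$ equals $\ts{C^\circ[\alpha]}$ or the truth set of a restart of $C$.
\item If $\alpha\in\Phi^{-\S}$, then $C[\alpha]$ has a translation of size $O(n^2|\alpha|+n^3\tr(g))$.
\end{enumerate}
\end{lemma}
\begin{proof}
List the gates on the path as $\Box_1,\dots,\Box_r$, starting at the hole. Let $C_j$ be the context that forms the argument of $\Box_j$, let $\rho_j$ be the restart at $\Box_j$, and let $e_j$ be the test of $\Box_jC_j^\circ[\alpha]$.

If $e_1,\dots,e_{j-1}$ are true, then $\ts{C_j[\alpha]}=\ts{C_j^\circ[\alpha]}$, by induction on $j$. If, in addition, $e_j$ is false, then $\Box_j$ returns its default, and $\ts{C[\alpha]}=\ts{\rho_j}$. If all tests are true, then $\ts{C[\alpha]}=\ts{C^\circ[\alpha]}$. This proves item 1. It also shows that $C[\alpha]$ is equivalent to
$$
(e_1\wedge\dots\wedge e_r\wedge C^\circ[\alpha])\vee\bigvee_{j=1}^r(e_1\wedge\dots\wedge e_{j-1}\wedge\neg e_j\wedge\rho_j).
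$$
In this formula, replace the restarts and all copies of side formulae by translations of size at most $\tr(g)$. The result belongs to $\Phi^{-\S}$. It has $O(n^2)$ conjuncts in total, each of size $O(|\alpha|+n\tr(g))$.
\end{proof}

\begin{theorem}\label{upper theorem}
Over transparent models, each formula in $\Phi$ of size $n$ has an equivalent in $\Phi^{-\S}$ of size $n^{O(\log n)}$.
\end{theorem}
\begin{proof}
We show that $\tr(g)=O(n^3\tr(g/2))$ for $g\ge1$. Consider a formula of size at most $n$ with more than $g/2$ and at most $g$ gates. Write it as $C[\alpha]$, where $\alpha$ is a minimal subformula with more than $g/2$ gates.

Each immediate subformula of $\alpha$ has at most $g/2$ gates. Thus, $\alpha$ has a translation $\alpha'$ of size $O(\tr(g/2))$, using~(\ref{gate equation}) if $\alpha$ begins with a gate. The context $C$ has fewer than $g/2$ gates, so Lemma~\ref{context lemma}, applied to $C[\alpha']$, gives the recurrence. Applying it $\lfloor\log n\rfloor+1$ times yields $\tr(n)=n^{O(\log n)}$.
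\end{proof}

\section{Elimination of Sadness for a Single Agent}\label{single section}

Suppose now that $a$ is the only agent. Call a set \emph{upward} if it is $\varnothing$, $W$, or an upper cut of $a$. By Lemma~\ref{cut lemma}, the upward sets form a chain and are unions of $\sim_a$-classes. Every gate returns an upward set. We will use this single chain to describe the outputs of selected gates by $O(\log n)$ bits each.

Let $k=\lceil(\log n)^{1/4}\rceil\ge2$ and $g\ge1$. Call a formula \emph{cheap} if it belongs to $\Phi^{-\S}$ and has size $n^{O(1)}\tr(g/k)$. All implied constants in this section are absolute. Our aim is to find a cheap translation for each formula $\phi$ of size at most $n$ with at most $g$ gates.

The maximal subformulae of $\phi$ that begin with a gate can be translated separately, at the cost of a factor $n$. Hence, we may assume that $\phi$ begins with a gate. We may also assume that it has more than $g/k$ gates. Below, subformulae are understood as occurrences.

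\subsection{Marked Subformulae}

A context $B$ is \emph{local} if no gate lies above a hole. Only $\neg$, $\to$, and $\K_a$ are then applied to the holes. By induction on $B$, we obtain the following \emph{locality} property: if $Z$ is a union of $\sim_a$-classes, then $\ts{B[\alpha_1,\dots,\alpha_r]}\cap Z$ depends on the formulae $\alpha_i$ only through the sets $\ts{\alpha_i}\cap Z$.

\begin{lemma}\label{marking lemma}
One can mark $\mu=O(k^2)$ subformulae of $\phi$, including $\phi$ and all beginning with gates, with the following property. If $\chi$ is marked and $\chi_1,\dots,\chi_r$ are its maximal marked proper subformulae, then $\chi$ has one of two types:
\begin{itemize}
\item[\rm(A)] $\chi=\Box B[\chi_1,\dots,\chi_r]$, where $r\geq 0$, $\Box$ is a gate, $B$ is local, and each subformula of $B$ that begins with a gate has at most $g/k$ gates;
\item[\rm(B)] $r=1$ and $\chi=C[\chi_1]$, where $C$ has at most $g/k$ gates.
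\end{itemize}
\end{lemma}
\begin{proof}
Call a subformula \emph{heavy} if it begins with a gate and has $v>g/k$ gates. Its \emph{grade} is $\lfloor kv/g\rfloor\in\{1,\dots,k\}$. The heavy subformulae form a tree under inclusion. Its leaves are disjoint subformulae, so there are fewer than $k$ of them. Hence, fewer than $k$ nodes have several children, and these nodes have fewer than $2k$ children in total.

Call a node \emph{special} unless it has exactly one child and this child has the same grade. The grade changes fewer than $k$ times along each branch. Thus, there are $O(k^2)$ special nodes, and they have $O(k^2)$ children. Mark the special nodes, their children, and $\phi$.

A special node has type (A). From any other marked node $\chi$, descend to the first special node $\chi_1$. The nodes strictly between them are unmarked. As $\chi$ and $\chi_1$ have the same grade, their numbers of gates differ by less than $g/k$. Hence, $\chi$ has type (B).
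\end{proof}

Fix a type for each marked $\chi$. Let $B_\chi$ be the local context $B$ for type (A) and $C^\circ$ for type (B). In $B_\chi$, replace the maximal subformulae that begin with gates by their shortest translations. Then $B_\chi$ is a local context of $\Phi^{-\S}$ of size at most $n\tr(g/k)$.

Let $\cR$ consist of $\bot$, $\top$, and one shortest translation of each restart of each context $C$ of type (B). These contexts are disjoint, so $|\cR|\le n+2$. The members of $\cR$ are cheap. Their truth sets are upward, because each of these restarts is a constant or begins with a gate. By~(\ref{gate equation}) and Lemma~\ref{context lemma}, in each model and for each marked $\chi$,
\begin{equation}\label{two options}
\ts\chi=\ts{B_\chi[\chi_1,\dots,\chi_r]}\quad\mbox{or}\quad\ts\chi=\ts\rho\mbox{ for some }\rho\in\cR.
\end{equation}

\begin{lemma}\label{candidate lemma}
There are $L=n^{O(1)}$ cheap formulae $\gamma_1,\dots,\gamma_L$ such that, in each model, all sets $\ts{\gamma_i}$ are upward, and the truth set of each marked formula is $\varnothing$, $W$, or one of the sets $\ts{\gamma_i}$.
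\end{lemma}
\begin{proof}
For marked $\chi$, define recursively
$$
\Lambda(\chi)=\{\bot,\top\}\cup\{B_\chi[\lambda_1,\dots,\lambda_r]\mid\lambda_i\in\Lambda(\chi_i)\mbox{ for all }i\}.
$$
If $\chi$ has $j$ marked subformulae, counting itself, then by induction $|\Lambda(\chi)|\le2+3^{j-1}\le3^j$. Each member of $\Lambda(\chi)$ is assembled from constants and at most $\mu$ of the local contexts, so it is cheap. Let $\gamma_1,\dots,\gamma_L$ list the formulae
$$
\H_a(\rho\vee(\rho'\wedge\lambda)),\qquad\rho,\rho'\in\cR,\quad\lambda\in\Lambda(\chi),\quad\chi\mbox{ marked}.
$$
Their truth sets are upward, and $L\le(n+2)^2\mu3^\mu=n^{O(1)}$.

Fix a model and a marked $\chi$. Choose $\rho\in\cR$ with the largest truth set contained in $\ts\chi$, and $\rho'\in\cR$ with the smallest truth set containing $\ts\chi$. Let $Z=\ts{\rho'}\setminus\ts\rho$. This is a union of $\sim_a$-classes. Since upward sets form a chain, the truth set of each member of $\cR$ is contained in $\ts\rho$ or contains $\ts{\rho'}$. Hence, each member of $\cR$ agrees on $Z$ with $\bot$ or with $\top$.

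It follows by induction that each marked formula $\xi$ agrees on $Z$ with a member of $\Lambda(\xi)$. Indeed, in the first case of~(\ref{two options}) we use locality, and in the second case we use a constant. Take such a member $\lambda$ for $\chi$. Then $\ts\chi=\ts{\rho\vee(\rho'\wedge\lambda)}$. Unless this set is $\varnothing$ or $W$, it is an upper cut, and $\H_a$ leaves it unchanged.
\end{proof}

\subsection{Ranks of Worlds}

The \emph{rank} $\rk(w)$ of a world is the number of indices $i$ with $w\nVdash\gamma_i$. The majority function has Boolean formulae of polynomial size~\cite{val}. By padding with constants, so do all threshold functions. Thus, there are cheap formulae $\delta_j$, for $0\le j\le L$, and $\epsilon_j$, for $0\le j\le L+1$, such that
$$
\ts{\delta_j}=\{w\mid\rk(w)=j\},\qquad\ts{\epsilon_j}=\{w\mid\rk(w)<j\}.
$$
A \emph{layer} is a nonempty set $\ts{\delta_j}$. Layers are unions of $\sim_a$-classes, and we order them by rank. The \emph{index} of a set $X\subseteq W$ is the least $j$ such that $X\subseteq\ts{\epsilon_j}$.

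\begin{lemma}\label{rank lemma}
If $\chi$ is marked and $j$ is the index of $\ts\chi$, then $\ts\chi=\ts{\epsilon_j}$.
\end{lemma}
\begin{proof}
The sets $\ts{\gamma_i}$ form a chain, so each world inside one of them has a smaller rank than each world outside it. Hence, each of them has the form $\ts{\epsilon_{j'}}$, as do $\varnothing$ and $W$. By Lemma~\ref{candidate lemma}, $\ts\chi=\ts{\epsilon_{j'}}$ for some $j'$. Then $j\le j'$ and $\ts\chi\subseteq\ts{\epsilon_j}\subseteq\ts{\epsilon_{j'}}=\ts\chi$.
\end{proof}

Let $\nxt(X)$ be the set of worlds $w$ such that the layer following that of $w$ exists and is contained in $X$. For any formula $\beta$, the set $\nxt(\ts\beta)$ is the truth set of
$$
\bigcirc\beta=\bigvee_{0\le i<j\le L}\Big(\delta_i\wedge\cN\delta_j\wedge\N(\delta_j\to\beta)\wedge\bigwedge_{i<l<j}\N\neg\delta_l\Big).
$$
This formula has polynomially many copies of $\beta$. For that reason, we never nest the operation $\bigcirc$. Instead, we translate each marked formula together with its shift by one layer.

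\subsection{The Translation}

\begin{lemma}\label{cheap lemma}
Formula $\phi$ has a cheap translation.
\end{lemma}
\begin{proof}
For each marked $\chi$, we recursively construct $\chi',\chi''\in\Phi^{-\S}$ such that, in every model,
$$
\ts{\chi'}=\ts\chi,\qquad\ts{\chi''}=\nxt(\ts\chi).
$$

\noindent\emph{Type} (A). Let $\beta'=B_\chi[\chi_1',\dots,\chi_r']$ and
$$
\beta''=\bigvee_{\tau\in\{\bot,\top\}^r}\Big(\bigcirc B_\chi[\tau_1,\dots,\tau_r]\wedge\bigwedge_{i:\,\tau_i=\top}\chi_i''\wedge\bigwedge_{i:\,\tau_i=\bot}\neg\chi_i''\Big).
$$
We claim that $\ts{\beta''}=\nxt(\ts{\beta'})$. Neither set meets the last layer. For any other world $w$, let $Z$ be the layer following that of $w$. By Lemma~\ref{rank lemma}, each $\chi_i$ agrees on $Z$ with a constant $\tau_i$. This tuple $\tau$ is the only one whose conditions on the formulae $\chi_i''$ hold at $w$. By locality, $\beta'$ agrees on $Z$ with $B_\chi[\tau_1,\dots,\tau_r]$. The claim follows.

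Let $e$ be the test of $\Box\beta'$ and $\kappa$ its default. By~(\ref{gate equation}), and since $e$ has the same truth value at all worlds, we can take
$$
\chi'=(e\wedge\beta')\vee(\neg e\wedge\kappa),\qquad
\chi''=(e\wedge\beta'')\vee(\neg e\wedge\bigcirc\kappa).
$$

\noindent\emph{Type} (B). By Lemma~\ref{context lemma}, each formula $C[\epsilon_j]$, $0\le j\le L+1$, has a cheap translation $\zeta_j$. Let $h=\lceil\log(L+2)\rceil$. For $1\le\ell\le h$, let $I_\ell$ be the set of numbers in $\{1,\dots,L+1\}$ whose bit $\ell$ is one. The cheap formula
$$
\nu_{j,\ell}=\bigvee_{s\in I_\ell}\big(\N(\zeta_j\to\epsilon_s)\wedge\neg\N(\zeta_j\to\epsilon_{s-1})\big)
$$
says, at every world, that bit $\ell$ of the index of $\ts{\zeta_j}$ is one. Define
$$
\eta_\ell=(\N\neg\chi_1'\wedge\nu_{0,\ell})\vee\cN\Big(\chi_1'\wedge\neg\chi_1''\wedge\bigvee_{j=0}^L(\delta_j\wedge\nu_{j+1,\ell})\Big).
$$
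If $\ts{\chi_1}$ is empty, then $\ts\chi=\ts{\zeta_0}$ and $\ts{\eta_\ell}=\ts{\nu_{0,\ell}}$. Otherwise, by Lemma~\ref{rank lemma}, the set $\ts{\chi_1'\wedge\neg\chi_1''}$ is the last layer $\ts{\delta_j}$ contained in $\ts{\chi_1}$, and $\ts{\chi_1}=\ts{\epsilon_{j+1}}$. Then $\ts\chi=\ts{\zeta_{j+1}}$ and $\ts{\eta_\ell}=\ts{\nu_{j+1,\ell}}$. In both cases, $\vec\eta$ spells the index of $\ts\chi$ at every world.

Let $\rk^+(w)$ be the rank of the layer following that of $w$, or $L+1$ if there is none. Each bit of $\rk$ is expressed by a disjunction of formulae $\delta_j$. Each bit of $\rk^+$ is expressed by a disjunction of formulae $\bigcirc\delta_j$ and possibly $\neg{\bigcirc}\top$. Let $\vec\xi$ and $\vec\xi^{\,+}$ be the resulting lists of $h$ cheap formulae. By Lemma~\ref{rank lemma}, we can take
$$
\chi'=\Less(\vec\xi,\vec\eta),\qquad\chi''=\Less(\vec\xi^{\,+},\vec\eta).
$$

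\noindent\emph{Size.} The recursion uses the following ingredients, none of which involves the recursively constructed formulae:
$$
B_\chi,\quad\bigcirc B_\chi[\tau_1,\dots,\tau_r],\quad\bigcirc\kappa,\quad\nu_{0,\ell},\quad\bigvee_j(\delta_j\wedge\nu_{j+1,\ell}),\quad\xi_\ell,\quad\xi^+_\ell .
$$
Their sizes have a common bound $s_0=n^{O(1)}\tr(g/k)$. Suppose that $s\ge s_0$ bounds the sizes of all $\chi_i'$ and $\chi_i''$. Then $\chi'$ and $\chi''$ have size $O((r+1)2^rs)$ for type (A), and size $O(hs)$ for type (B), by Lemma~\ref{less lemma}.

We have $r\le\mu=O(\sqrt{\log n})$ and $h=O(\log n)$. Thus, each step multiplies the bound by $2^{O(\sqrt{\log n})}$. The recursion has depth at most $\mu$. Therefore, $|\phi'|\le2^{O(\log n)}s_0$, and $\phi'$ is cheap.
\end{proof}

\begin{theorem}\label{single theorem}
If there is one agent, then, over transparent models, each formula in $\Phi$ of size $n\geq 4$ has an equivalent in $\Phi^{-\S}$ of size $n^{O(\log n/\log\log n)}$.
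\end{theorem}
\begin{proof}
By Lemma~\ref{cheap lemma}, $\tr(g)\le n^{O(1)}\tr(g/k)$ for all $g\ge1$. Starting from $g=n$, we reach $g<1$ after $\lfloor\log n/\log k\rfloor+1=O(\log n/\log\log n)$ steps.
\end{proof}

\section{Duality and the Main Theorem}\label{duality section}

Azimipour and Naumov prove that truth is preserved if all preference relations of a model are reversed while $\H$ and $\S$ are exchanged in the formula~\cite[Theorem~2]{an}. This lets us state the result for both emotions.

\begin{theorem}\label{main theorem}
Let $\mathcal C$ be a class of transparent models that includes all finite perfect information models. Let $c(n)$ be the least number such that each formula in $\Phi$ of size at most $n$ is equivalent over $\mathcal C$ to a formula in $\Phi^{-\S}$ of size at most $c(n)$. Then
$$
c(n)=\begin{cases}
n^{\Theta(\log n/\log\log n)},&\mbox{if }|\mathcal A|=1,\\
n^{\Theta(\log n)},&\mbox{if }|\mathcal A|\ge2.
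\end{cases}
$$
The same holds with $\Phi^{-\H}$ in place of $\Phi^{-\S}$.
\end{theorem}
\begin{proof}
The statement for $\Phi^{-\S}$ combines Theorems~\ref{lower theorem}, \ref{upper theorem}, and~\ref{single theorem}. Reversing preferences preserves transparency, finiteness, and perfect information. Exchanging the emotions preserves size. Hence, these three theorems also hold with $\H$ and $\S$ exchanged.
\end{proof}

The hard formulae of Theorem~\ref{lower theorem} do not contain $\H$. Thus, over $\mathcal C$, the languages $\Phi^{-\S}$ and $\Phi^{-\H}$ are equally expressive, and each is superpolynomially more succinct than the other.

\section{Emotions as Knowledge and Desire}\label{desire section}

Adam, Herzig, and Longin introduce joy as an abbreviation for belief together with desire~\cite{ahl}. The emotions of~\cite{an} can be unfolded in a similar way. Let $\D_a\phi$, read ``agent $a$ desires $\phi$'', be true at a world if $\ts\phi$ is an upper cut of $a$. By Definition~\ref{sat}, all models, transparent or not, validate
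$$
\H_a\phi\leftrightarrow(\K_a\phi\wedge\D_a\phi),\qquad\S_a\phi\leftrightarrow(\K_a\phi\wedge\D_a\neg\phi).
$$
Let $\Phi^{\D}$ be the language with modalities $\N$, $\K_a$, and $\D_a$.

\begin{theorem}
Suppose that there are at least two agents. Over the class of all models, the worst-case size of a shortest equivalent in $\Phi^{\D}$ of a formula in $\Phi$ of size at most $n$ is $n^{\Theta(\log n)}$.
\end{theorem}
\begin{proof}
On perfect information models, $\D_a\phi$ is equivalent to $\cN\H_a\phi$. Thus, on these models, a formula of $\Phi^{\D}$ has an equivalent in $\Phi^{-\S}$ at most four times as large. The lower bound follows from Theorem~\ref{lower theorem}.

For the upper bound, repeat Section~\ref{upper section} over all models, with target language $\Phi^{\D}$. Take $\D_a\phi$ as the test of $\H_a\phi$ and of $\G_a\phi$. If it is false, these gates return their defaults, as before. If it is true, they return $\ts{\K_a\phi}$ and $\ts{\neg\K_a\neg\phi}$, respectively. Accordingly, use these two formulae in place of $\phi$ in the first disjunct of~(\ref{gate equation}). When forming $C^\circ$, replace $\H_a$ by $\K_a$ and $\G_a$ by $\neg\K_a\neg$ instead of deleting them. This changes sizes by a constant factor, and the proofs of Lemma~\ref{context lemma} and Theorem~\ref{upper theorem} are otherwise the same.
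\end{proof}

\section{Conclusion}

The undefinability of sadness through happiness requires an agent with a preference between worlds that she cannot distinguish. Without such agents, each emotion defines the other, but only at a quasi-polynomial cost in formula size. A single agent is cheaper, because all her emotions refer to one chain of cuts. A second agent removes this saving, and further agents do not change the order of the exponent.

We have determined the exponents only up to constant factors. Also, the number of variables in our hard formulae grows with their size. We leave open the exact constants, as well as the cost over transparent multiagent models when the set of variables is fixed and finite.

\end{document}
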